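# Escape from Self-Fulfilling Bias: Many Coupled Bayesian Learners in a Quasilinear Market

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that fits a line to the prices it pays, and always acts optimally on that line, can stop varying its actions before it has learned the slope. We show that weak interaction among sufficiently many such learners removes this self-fulfilling bias. Our model has continuous time, quasilinear utility, a separate linear price curve with independent Brownian noise for each learner, and independent Gaussian priors conditioned on nonnegative slopes. For each $\kappa$ and all sufficiently large $m$, there is probability zero that $m$ myopic Bayesian learners converge to an incorrect conjectural equilibrium at which each one's feedback through a market aggregate has strength between $1/(\kappa m)$ and $\kappa/m$. In a Cobb-Douglas market with any fixed nonzero coupling, sufficiently many learners therefore identify almost every profile of positive price curves with probability one, from every such prior. For any fixed number of learners and sufficiently weak coupling, some priors instead leave all of them mistaken with high probability. We obtain neither an explicit threshold nor a rate of learning.

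**Keywords:** multiagent learning, conjectural equilibrium, incomplete learning, multiplicative noise

## 1. Introduction

A learning agent's actions determine its data. In a multiagent system they also disturb the other agents, whose responses disturb it in turn. These two facts are usually listed as separate obstacles to learning. We show that the second can remove the first.

### 1.1. Learning and Self-Fulfilling Bias

Wellman and Hu (1998) studied a trader that keeps a linear conjecture, for each good, about its own effect on the price. In their experiments the trader comes to predict correctly the prices it pays, while remaining wrong about the prices it would pay for other trades. Its initial belief determines the outcome, which can be worse than that of price taking. They called this *self-fulfilling bias*, asked in which situations it arises, and suggested probabilistic beliefs as a possible remedy.

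For one learner with one action, probabilistic beliefs do not help. Kaji, Kandori and Yamamoto (2026a, 2026b) prove that a correctly specified Bayesian who chooses the regressor in a Gaussian linear regression fails to learn the slope with probability one, under regularity conditions.

One might expect the same of a large market. If each of $m$ learners has an influence of order $1/m$ on a common aggregate, then each appears to face a single-agent problem.

### 1.2. A Study of Many Learners

This expectation is wrong. We give Bayesian beliefs to learners with linear price conjectures, in a continuous-time market with quasilinear utility. Their unknown parameters are independent, so one learner's observations say nothing about another's price curve. Nobody experiments deliberately. In a Cobb-Douglas market with coupling parameter $a<1$, and with truncated Gaussian priors, we prove the following.

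1. Beliefs always converge to a conjectural equilibrium.

2. For each $m$, if $|a|$ is small enough, there are priors under which all $m$ limiting slopes are wrong with probability at least $0.9$.

3. For each $a\ne0$, if $m$ is large enough, all limiting conjectures are exactly right with probability one. This holds for every prior in the class and almost every profile of positive intercepts and slopes.

The last finding follows from a theorem for general markets coupled through an aggregate. The incorrect equilibria still exist, but above a critical number of learners the system cannot come to rest at them.

## 2. Conjectural Equilibrium

Learner $k\in\{1,\dots,m\}$ buys a quantity $z_k>0$ of good $k$. The expected price is $\alpha_k+\beta_kz_k$, with $\beta_k\ge0$. The learner's *conjecture* is a pair $(\hat\alpha_k,\hat\beta_k)\in\mathbb R\times(0,\infty)$.

Utility is linear in money, and $F_k(z)$ denotes the marginal value of good $k$. A myopic learner equates marginal value with conjectured marginal cost:
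$$F_k(z)=\hat\alpha_k+2\hat\beta_kz_k,\qquad k=1,\dots,m.\tag{1}$$
We assume that $F$ is smooth. We also assume that (1) has a positive solution, depending continuously on the conjectures, at which $DF(z)-2\operatorname{diag}(\hat\beta)$ has an inverse $A$. This solution is the trade carried out, and it is a smooth function of the conjectures.

*Definition 1.* A profile of conjectures is a *conjectural equilibrium* if the resulting trades satisfy $\hat\alpha_k+\hat\beta_kz_k=\alpha_k+\beta_kz_k$ for all $k$. It is *perfect* if $(\hat\alpha,\hat\beta)=(\alpha,\beta)$.

This specializes the concept of Hahn (1977) and Wellman and Hu (1998). At a conjectural equilibrium, true marginal cost exceeds marginal value by $(\beta_k-\hat\beta_k)z_k$. A wrong slope therefore means a suboptimal trade.

## 3. Multiagent Market Framework

### 3.1. Coupling Through an Aggregate

Marginal values take the form
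$$F_k(z)=\phi_k(z_k,Z),\qquad Z=\frac1m\sum_l\psi_l(z_l),$$
with $\phi_k$ and $\psi_l$ smooth. At a given profile of conjectures, put
$$H_k=2\hat\beta_k-\partial_1\phi_k,\qquad d_k=\frac{\partial_2\phi_k}{H_k},\qquad \lambda_k=d_k\psi_k',\qquad w_k=-\frac{\lambda_k}{m(1-\bar\lambda)},$$
where $\bar\lambda$ is the average of the $\lambda_k$. The number $w_k$ measures learner $k$'s feedback through the aggregate.

*Definition 2.* For $\kappa\ge1$, a profile is *$\kappa$-coupled* if these quantities are defined and $1/\kappa\le m|w_k|\le\kappa$ for all $k$.

At such a profile, the formula for inverting a rank-one perturbation gives
$$A_{jk}=-\frac1{H_k}\Big(\delta_{jk}-\frac{d_j}{d_k}w_k\Big).\tag{2}$$

### 3.2. The Cobb-Douglas Market

Our main example has parameters $a<1$ and $b>0$:
$$F_k(z)=\frac{be^{aZ}}{z_k},\qquad Z=\frac1m\sum_l\ln z_l.\tag{3}$$
It describes $m$ agents with utilities $\mu\ln z_k+\text{money}$, each taking the index $\mu=be^{aZ}$ as given. Negative $a$ represents congestion, and positive $a$ a network effect. For $0<a<1$ it also describes one strategic agent with utility $(bm/a)\prod_kz_k^{a/m}+\text{money}$ and a separate conjecture for each good.

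To check the assumptions, let $z_k(\mu)$ be the positive root of $\hat\alpha_kz+2\hat\beta_kz^2=\mu$. Its elasticity in $\mu$ lies in $(0,1)$. Hence $\ln\mu-aZ$ increases in $\ln\mu$ with slope at least $\min(1,1-a)$, and (1) has a unique solution. Moreover $H_k>0$ and
$$\lambda_k=\frac{aF_k}{F_k+2\hat\beta_kz_k},$$
so $1-\bar\lambda$ lies between $1$ and $1-a$, and $A$ exists.

If the conjectured price $\hat\alpha_k+\hat\beta_kz_k$ is nonnegative, then $F_k\ge\hat\beta_kz_k$, and so $|a|/3\le|\lambda_k|\le|a|$. For $a\ne0$, every profile with nonnegative conjectured prices is thus $\kappa$-coupled, with $\kappa$ depending only on $a$.

## 4. Learning Agents

### 4.1. Bayesian Conjectures

Learner $k$ observes
$$dY_k=(\alpha_k+\beta_kz_k)\,dt+dB_k,$$
where the $B_k$ are independent standard Brownian motions. The pairs $(\alpha_k,\beta_k)$ are independent of each other and of the noise. Each has a nondegenerate Gaussian prior conditioned on $\beta_k\ge0$. Conjectures are posterior means. Unless stated otherwise, probabilities refer to parameters drawn from the prior.

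The likelihood factors over $k$, so a learner needs only its own trades and prices. Omitting the subscript, its posterior density on $\{\beta\ge0\}$ is proportional to
$$\exp\Big(-\tfrac n2(\alpha+\beta\bar z-p)^2+h\beta-\tfrac J2\beta^2\Big).\tag{4}$$
The prior fixes the initial values, with $n,J>0$. Writing $u=z-\bar z$, we have
$$dn=dt,\quad d\bar z=\frac un\,dt,\quad dp=\frac{dY-p\,dt}n,\quad dh=u(dY-p\,dt),\quad dJ=u^2dt.\tag{5}$$
Thus $J$, the information about the slope, grows only when the trade differs from its running average.

Let $v$ and $g$ be the posterior variance and third central moment of $\beta$. The normal hazard rate has derivative in $(0,1)$ and positive second derivative (Sampford, 1953). For the truncated normal law of $\beta$, this says that $0<v<1/J$ and $g>0$.

The innovations $dW_k=dY_k-(\hat\alpha_k+\hat\beta_kz_k)dt$ are independent Brownian motions, and the standard filtering equations give
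$$d\hat\beta=vu\,dW,\qquad d\hat\alpha=(1/n-\bar zvu)\,dW,\qquad dv=gu\,dW-v^2u^2dt.\tag{6}$$

### 4.2. Convergence

Results of the following kind are well known (Easley & Kiefer, 1988; Kiefer & Nyarko, 1989; Kaji et al., 2026a).

**THEOREM 1** *Almost surely, the process is defined for all time and converges to a conjectural equilibrium. Learner $k$'s limiting conjecture is correct if $J_k(\infty)=\infty$, and its limiting slope is wrong otherwise.*

**Proof:** Posterior means are uniformly integrable martingales. They converge, and the limiting slopes are positive because $\beta_k>0$ almost surely. Applied along the exit times from compact sets, this keeps $z$ in a compact subset of $(0,\infty)^m$ and rules out explosion in (5).

Hence $z$ converges and $u\to0$. The posterior variance of $\alpha+\beta z$ is $1/n+vu^2\to0$, which gives the equilibrium condition. If $J\to\infty$, then $v\to0$ and the conjecture becomes correct. Otherwise $h$ converges, since $dh=u\,dW+\hat\beta u^2dt$. The limiting posterior of $\beta$ then has a density, so $\beta$ differs from its posterior mean almost surely. ∎

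## 5. Theoretical Analysis

### 5.1. Perfect Conjectures

Our main result is the following.

**THEOREM 2** *For every $\kappa\ge1$ there is $m_0(\kappa)$ with this property. In every market of Sections 2 and 3.1 with $m\ge m_0(\kappa)$ learners, and for every prior of Section 4.1, the probability that the limiting profile is $\kappa$-coupled and not perfect is zero.*

We prove it in Section 5.3. First we record its consequence for the example.

**THEOREM 3** *For every $a<1$ with $a\ne0$ there is $m_1(a)$ with this property. In the market (3), take any $m\ge m_1(a)$, any $b>0$, and any prior of Section 4.1. For Lebesgue-almost every $(\alpha,\beta)\in(0,\infty)^{2m}$, the conjectures converge to $(\alpha,\beta)$ with probability one.*

**Proof:** If all $\alpha_k>0$, the limiting conjectured prices are positive by Theorem 1. By Section 3.2 the limit is $\kappa$-coupled, with $\kappa$ depending only on $a$. Apply Theorem 2 and Fubini's theorem, noting that the prior has a positive density. ∎

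In the single-agent reading of (3), the strategic learner therefore converges to the trade it would choose with full knowledge. In the limit it does at least as well as by price taking, whatever its prior.

### 5.2. Dynamics

By (6), a price surprise $dW_k$ changes conjectured marginal cost at the current trade by $e_k\,dW_k$, where
$$e_k=1/n_k+(z_k+u_k)v_ku_k.\tag{7}$$
Put $\chi=|e|+\sum_k(v_k|u_k|+1/n_k)$. Then $\chi\to0$. Also $\int\chi^2dt<\infty$, because $\int v^2u^2dt\le\int dJ/J^2$. Itô's formula applied to (1) gives
$$dz_j=\sum_kA_{jk}e_k\,dW_k+O(\chi|e|)\,dt.\tag{8}$$

Now put $c_k=v_k(z_k+3u_k)$ and $\gamma_k=g_k(z_k+u_k)u_k^2$. From (5)–(7), omitting the subscript,
$$de=c\,dz+\gamma\,dW-e(1/n+vu^2)\,dt+2v\,d\langle z\rangle+(z+3u)gu\,d\langle W,z\rangle.$$
Therefore
$$de_j=c_j\sum_kA_{jk}e_k\,dW_k+\gamma_j\,dW_j+O(\chi|e|)\,dt.\tag{9}$$
The error bound is uniform while the conjectures, $\bar z$ and $(h_j,J_j)$ stay in compact sets. In particular it holds along any path with $J_j(\infty)<\infty$. On such a path $c_j$ has a positive limit, and (7) gives
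$$\gamma_j=(\bar\gamma_j+o(1))(e_j-1/n_j)^2\quad\text{with }\bar\gamma_j>0.\tag{10}$$

Suppose all the $J_k$ stay bounded and the limit is $\kappa$-coupled. Freeze the coefficients of (9) at their limits, keep the linear terms, and put $x_j=e_j/(c_jd_j)$. By (2), after changing the signs of some $W_k$, we obtain
$$dx_k=s_kx_k\,dW_k-\sum_lw_ls_lx_l\,dW_l,\tag{11}$$
with *speeds* $s_k=|c_k/H_k|>0$. The speeds depend on the limiting posterior variances, so we have no control over their ratios.

*Definition 3.* A linear stochastic differential equation is *expanding* if there is a norm $N$ such that, from each $X(0)\ne0$, some bounded stopping time $\tau$ of the driving noise satisfies $E\ln N(X(\tau))>\ln N(X(0))$.

**THEOREM 4** *For every $\kappa\ge1$ there is $m_0$ such that (11) is expanding whenever $m\ge m_0$, all $s_k>0$, and $1/\kappa\le m|w_k|\le\kappa$ for all $k$.*

The proof is in the appendix. For intuition, take equal speeds. Without coupling, each $x_k$ is a martingale that tends to zero. Starting from $m$ coordinates of size $1/m$, about $1/\varepsilon$ of them first make an excursion to size $\varepsilon$. With coupling, each such excursion disturbs every other coordinate by about $\varepsilon/m$, adding order $\varepsilon$ to $\sum|x_k|$. Every scale of excursion thus returns a fixed amount, provided the excursions occur at different times. With enough learners there are enough scales to outweigh the decay.

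### 5.3. Escape from Incorrect Equilibria

We first exclude the possibility that some learners succeed while others fail.

**LEMMA 1** *Let $m>\kappa$. Almost surely, if the limit is $\kappa$-coupled and some $J_l(\infty)$ is finite, then all $J_k(\infty)$ are finite.*

**Proof:** Constants in this proof may depend on the path. By (2), every entry of the limiting $A$ is nonzero. Thus (9) and (10) give, for large $t$,
$$d\langle e_l\rangle\ge(c|e|^2-Ct^{-4})\,dt.$$

The process $e_l$ has finite total quadratic variation and an absolutely integrable drift. Its total local time is therefore bounded in the space variable.¹ By the occupation formula, $\int1\{|e_l|\le\varepsilon\}\,d\langle e_l\rangle\le C\varepsilon$ for all $\varepsilon>0$.

Put $r=|e|+1/t$. Treating separately the times when $|e|\ge1/t$ and when $|e|<1/t$, we get $\int_{t_0}^\infty r^21\{r\le\varepsilon\}\,dt\le C\varepsilon$ for some $t_0$. Summing over the dyadic ranges of $r$ above $\varepsilon$ yields
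$$\int_{t_0}^\infty\min(r,\varepsilon)^2dt\le C\varepsilon.\tag{12}$$

Suppose $J_k\to\infty$. By (7), $v_k|u_k|=O(r)$. Also $\sup_{t\ge T}v_k|u_k|=o(1/J_k(T))$. Hence (12) gives $\int_T^\infty v_k^2u_k^2dt=o(1/J_k(T))$.

On the other hand, $h_k>0$ eventually, since $h_k\le0$ implies $\hat\beta_k\le J_k^{-1/2}$. The posterior density of $\beta_k$ is then at most $\sqrt{J_k}$, so $v_k\ge c/J_k$. The same integral is therefore at least $c^2\int_T^\infty dJ_k/J_k^2=c^2/J_k(T)$, a contradiction. ∎

**LEMMA 2** *For every expanding linear equation there is $\eta>0$ with this property. Let $X$ be an Itô process with $X(0)\ne0$, whose drift and diffusion coefficients differ from those of the equation by at most $\eta|X|$. Then $\limsup t^{-1}\ln|X(t)|>0$ almost surely.*

**Proof:** Run the linear equation from a unit vector $X_0$ up to its stopping time. Run the perturbed process from a nearby unit vector, using the same noise. By Gronwall's inequality the two are close in $L^2$ when the initial distance and $\eta$ are small. For both processes, $\ln|X|$ has bounded drift and volatility, so it is bounded in $L^2$ at the stopping time. The perturbed process therefore also has expected logarithmic growth bounded below by a positive constant.

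Finitely many such neighborhoods cover the unit sphere. Take the smallest $\eta$, and restart after each stopping time. The increments of $\ln N(X)$ have conditional means bounded below by a positive constant, bounded second moments, and bounded durations. The martingale strong law completes the proof. ∎

**Proof of Theorem 2:** Take $m_0>\kappa$ for which Theorem 4 holds. By Theorem 1 and Lemma 1, it suffices to exclude the event that the limit is $\kappa$-coupled and all $J_k$ are bounded.

On that event put $U=t^2e$. By (10), $t^2\gamma_j=\bar\gamma_j+o(1+|U|)$. Thus, up to coefficient errors $o(|X|)$, the process $X=(U,1)$ satisfies
$$dU_j=\sum_kL_{jk}U_k\,dW_k+\bar\gamma_jU_0\,dW_j,\qquad dU_0=0,\tag{13}$$
where $L_{jk}$ is the limit of $c_jA_{jk}$.

Equation (13) is expanding. As the norm, use the one supplied by Theorem 4 plus $|U_0|$. When $U_0=0$, the equation is (11) in rescaled coordinates. When $U_0\ne0$, the total volatility is bounded away from zero, because $\bar\gamma_j>0$ and the off-diagonal entries of $L$ are nonzero. The solution then leaves every ball, while its norm stays at least $|U_0|$. The exit time from a large ball, truncated at a large constant, serves as the stopping time.

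The limit $(L,\bar\gamma)$ is random. However, its possible values are covered by countably many of the neighborhoods that Lemma 2 provides. On our event, the error bound of Lemma 2 thus holds for one of countably many fixed equations, from some integer time onward. For each such equation and time, switch off the errors at the first violation of the bound and apply the lemma. It follows that $\limsup t^{-1}\ln|X|>0$ almost surely on the event. But $|X|=o(t^2)$, so the event has probability zero. ∎

### 5.4. Few Learners

The requirement of many learners cannot be dropped.

**THEOREM 5** *For every $m\ge1$ and $b>0$ there is $a_0>0$ with this property. In the market (3) with $|a|\le a_0$, some prior of Section 4.1 gives probability at least $0.9$ to the event that all $\alpha_k>0$ and every limiting slope is wrong.*

**Proof:** For each learner choose $\bar z(0)=1$, $h(0)=0$, $J(0)=J_0$, $n(0)=n_0$, and $p(0)=b-\hat\beta(0)$. Then $z_k(0)=1$ and $e_k(0)=1/n_0$. Fix $J_0$ so large that all $\alpha_k>0$ with probability at least $0.95$ for large $n_0$.

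Let $\zeta$ be the first time that some $z_k,\bar z_k,h_k$ or $J_k$ has moved by a small amount $\eta$. Before $\zeta$, equation (9) is a perturbation of $de_k=-se_k\,dW_k$, for a fixed $s>0$. The coefficient errors are at most
$$C(\eta+|a|+1/n_0)|e|+C(n_0+t)^{-2}.$$
Switch them off after $\zeta$.

Put $V=\sum|e_k|^{3/4}$. Without errors, $EV$ decays at rate $3s^2/32$. Fix $T$ over which it falls by a factor of four. For small $\eta$, $|a|$ and $1/n_0$, Gronwall's inequality gives
$$EV(t+T)\le\tfrac12EV(t)+C(n_0+t)^{-3/2}.$$
At intermediate times the same bound holds with $C$ in place of $\frac12$. Hence $E\int V\,dt\le Cn_0^{-1/2}$.

Before $\zeta$, $e$ is bounded and $|u|\le C(|e|+1/n)$. Thus $E\int_0^\zeta(|e|+|u|^2+|u|/n)\,dt\to0$ as $n_0\to\infty$. By (5), (8) and Doob's inequality, $P(\zeta<\infty)\to0$. On $\{\zeta=\infty\}$ every $J_k$ is bounded, and Theorem 1 applies. ∎

## 6. Related Work

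Incomplete learning by optimizing agents goes back at least to Rothschild (1974). Lai and Robbins (1982) and den Boer and Zwart (2014) showed that myopic least squares can fail with positive probability. Slivkins, Xu and Zuo (2025) characterize greedy failure for finite bandit structures by the existence of a self-confirming incorrect model. Theorems 3 and 5 show that in our continuous setting the existence of such models does not decide the matter.

The closest work is that of Kaji et al. (2026a, 2026b). In discrete time, they prove almost sure failure for a scalar action, under smooth rules and under optimal discounted experimentation. They identify the multiplicative collapse of the action gap as the cause, and Theorem 5 is a counterpart of their local persistence result. They note that competitors' actions could change their conclusion, but do not analyze that case.

Other positive results supply the variation from outside. Bastani, Bayati and Khosravi (2021) use diverse contexts, and Light and Wang (2026) use price experiments to learn conjectural variations. For sellers who ignore their rivals, Wu and Zeevi (2026) stress that competition does not by itself guarantee enough price dispersion. In our model all variation in actions comes from the learners' own revisions of belief.

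The idea that coupling can turn decaying multiplicative processes into a growing one is familiar from population biology and models of wealth (Jansen & Yoshimura, 1998; Bouchaud & Mézard, 2000). There the coupling is a drift, whereas (11) has no drift. Crane and Volkov (2024) find an exact threshold for a consensus process in which all particles have the same noise covariance. Their calculation uses a rotational symmetry that (11) lacks. We know of no earlier version of Theorem 4.

## 7. Conclusion

Whether self-fulfilling bias occurs can depend on the number of learners. With the same learning rule and the same weak coupling, a small market can be trapped while a large one learns exactly. An analysis that holds the aggregate fixed misses this distinction, since it discards the influences of order $1/m$ that cause it.

Our proof gives no explicit threshold, and the threshold may be very large. It also gives no rate of learning. Discrete time, income effects, misspecified price curves, and the fixed-gain rule of Wellman and Hu are outside its scope.

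## Appendix: Instability of the Linear System

We prove Theorem 4. Notation is local to the appendix. Constants $c,C>0$ depend only on $\kappa$ unless indicated otherwise. The symbol $o(1)$ refers to $m\to\infty$ with levels such as $\delta,K,\varepsilon$ fixed.

### A.1. Coordinates

Order the speeds so that $s_1\ge\dots\ge s_m$. Put $q=\lfloor m/(8\kappa)\rfloor$ and $\omega_j=1-\sum_{l\le j}w_l$. Then $\omega_j\in[7/8,9/8]$ for $j\le q$. Define
$$k^*=\min(k-1,q),\qquad r_k=\max(s_k,s_q),\qquad D_k=\frac1{\omega_{k^*}}\sum_{l\le k^*}w_lx_l,$$
$$\xi_k=\frac{x_k+D_k}{r_k},\qquad a_k=\frac{s_kx_k}{r_k},\qquad N=\sum_k|\xi_k|.$$
The map $x\mapsto\xi$ is triangular and invertible, so $N$ is a norm. Direct calculation gives
$$d\xi_k=a_k\,dW_k-\sum_{l>k^*}\frac{w_lr_l}{\omega_{k^*}r_k}a_l\,dW_l,\qquad D_k=\sum_{i\le k^*}\frac{w_is_i\xi_i}{\omega_i}.\tag{A.1}$$
In the first sum $r_l\le r_k$. For large $m$ we obtain the following facts.

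**(F1)** $d\langle\xi_k\rangle\ge\frac12a_k^2dt$. If all $|b_k|\le1$, then $\sum b_k\xi_k$ has volatility at most $C|a|$.

**(F2)** $|x_k-r_k\xi_k|\le C|a|/\sqrt m$, and $d\xi_k-s_k\xi_k\,dW_k$ has volatility at most $C|a|/\sqrt m$.

Let $\tau=\tau(\delta,K)$ be the exit time of $N$ from $(\delta,K)$. By (F1), every stopping time $\rho\le\tau$ satisfies
$$E\int_0^\rho|a|^2dt\le2E\big(|\xi(\rho)|^2-|\xi(0)|^2\big)\le2K^2.\tag{A.2}$$
In particular $E\tau<\infty$. Fix $\theta=1/200$.

**(F3)** Suppose $|\xi_l(0)|\ge\varepsilon$. The probability that $\xi_l$ changes by half its initial size by time $\tau\wedge(\theta/s_l^2)$ is at most $18\theta+o(1)\le1/10$.

This follows from (F2), (A.2) and Chebyshev's inequality. All these estimates are uniform in the initial state, so they also apply conditionally at stopping times.

For a continuous martingale $y$ that is bounded up to $\tau$, and $u>0$, we also have
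$$E\int_0^\tau1\{|y|>u\}\frac{d\langle y\rangle}{y^2}\le\frac2uE|y(\tau)|.\tag{A.3}$$
To see this, apply Itô's formula to the function that vanishes near zero and has second derivative $1\{|y|>u\}/y^2$. It lies between $0$ and $|y|/u$.

Suppose now that Theorem 4 is false. Then there is a sequence of systems with $m\to\infty$, and initial states with $N=1$, such that $E\ln N(\tau)\le0$ for all $\delta<1<K$. Consequently
$$P\big(N(\tau)=K\big)\le\frac{\ln(1/\delta)}{\ln K}.\tag{A.4}$$
We derive a contradiction, passing to subsequences as needed.

### A.2. One Coordinate Disturbs Another

The first lemma shows that the remaining coordinates are unlikely to cancel a disturbance. Write $\|\cdot\|$ for the norm of $L^2[0,T]$.

**LEMMA 3** *There is $\eta=\eta(\kappa)\in(0,1)$ such that, for every initial state, $k\ne l$, $T\le\min(s_k^{-2},s_l^{-2})$ and $b>0$,*
$$P\big(\|x_l\|\ge b,\ \ \|x_k\|\le\eta s_l\sqrt T\,b/m\big)\le1/10.$$

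**Proof:** Rescale time so that $T=1$, and hence $s_k,s_l\le1$. Rescale space so that $\eta s_lb/m=1/21$. Put
$$M_j=x_j(0)-x_k(0)+\int s_jx_j\,dW_j.$$
Then $V=M_j-x_j$ does not depend on $j$, and equals a constant plus $\sum w_jM_j$. On the event in question, $\langle M_k\rangle(1)\le21^{-2}$. Apart from probability $1/400$, we then have $\sup|M_k|\le20/21$, and so $\|V\|\le1$.

Let $\tilde V$ equal $V$ until $\int V^2dt$ exceeds $1$, and zero afterward. Define
$$M_j^0=M_j(0)e^{s_jW_j-s_j^2t/2},\qquad dU_j=s_j(U_j-\tilde V)\,dW_j,\qquad U_j(0)=0.$$
When $\|V\|\le1$, we have $M_j=M_j^0+U_j$. We claim that
$$\sum_jw_j\int_0^1U_j\,dt\ \text{ is bounded in probability, uniformly given }\kappa.\tag{A.5}$$

If $s_j\le1$, Gronwall's inequality gives $EU_j^2\le C$, which handles these terms. Let $s=s_j>1$ and $U=U_j$. Itô's formula for $\sqrt{U^2+1}$ gives $E|U(\rho)|\le3s^2$ at every stopping time $\rho\le1$. Thus $|U|$ reaches $\Lambda=Rms^2$ with probability at most $3/(Rm)$, where $R$ is a large constant.

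Let $X$ solve $dX=s\sqrt{X^2+1}\,dW$, killed at $\pm\Lambda$, and set
$$G(t,y)=\int_0^{1-t}E_y[X(t');\text{ not killed}]\,dt'.$$
This function is odd in $y$, vanishes at $t=1$ and at $y=\pm\Lambda$, and solves
$$G_t+\tfrac12s^2(y^2+1)G_{yy}=-y.$$
For $y>0$, paths that hit zero contribute nothing to the expectation, by symmetry. Hence $0\le-G_t\le y$, and
$$s^2|G_{yy}|\le\frac{2|y|}{y^2+1},\qquad |G_y|\le\frac2{s^2}\Big(1+\ln\frac\Lambda{|y|}\Big).$$
The second bound follows from the first because $\int_0^\Lambda G_y\,dy=0$.

If $|U|$ does not reach $\Lambda$, Itô's formula gives
$$\int_0^1U\,dt=\int_0^1G_y\,dU+\frac{s^2}2\int_0^1G_{yy}\big((U-\tilde V)^2-U^2-1\big)dt.$$
The last term is at most $\int(2|\tilde V|+(\tilde V^2+1)/2)\,dt\le3$ in absolute value.

Stop the stochastic integral when $|U|=\Lambda$. The expected local time of $U$ at any level is at most $3s^2$. By the occupation formula, the stopped integral has second moment at most $Cs^2\Lambda/s^4=CRm$. These integrals are orthogonal for different $j$, so their sum with weights $w_j$ has second moment at most $CR$. The total probability of stopping is at most $3/R$. This proves (A.5).

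It follows that on our event, apart from a further probability $1/100$, the sum $\sum w_j\int_0^1M_j^0dt$ lies in a fixed interval of length $C$. Its terms are independent. The $l$th is $w_lM_l(0)(1+s_lI_{s_l})$, where
$$I_s=\frac1s\int_0^1\big(e^{sW-s^2t/2}-1\big)dt,\qquad I_0=\int_0^1W\,dt.$$
The laws of $I_s$, $0\le s\le1$, form a compact family. They have no atoms, since given the Brownian bridge $I_s$ is strictly increasing in $W(1)$. They therefore give uniformly small mass to short intervals. So there is $C'$ such that, if $|w_lM_l(0)|s_l\ge C'$, the sum lies in the interval with probability at most $1/100$. The lemma follows in that case.

Otherwise $|M_l(0)|\le C\eta b$. Also $1\le m\le21\eta b$. Hence $E\|M_l^0+U_l-\tilde V\|\le C\eta b$, and Markov's inequality finishes the proof for small $\eta$. ∎

### A.3. Recording the Disturbances

We construct martingales $y_k$, $k\in Y$, that record these disturbances. There are two cases.

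*Paired case.* At least half of the indices $k<q$ satisfy $s_k\le2s_{k+1}$. Let $Y$ consist of those of the more frequent parity, and put $y_k=(x_k-x_{k+1})/s_k$. These martingales are orthogonal. By (11) and (A.1),
$$|y_k|\le2|\xi_k|+2|\xi_{k+1}|,\qquad d\langle y_k\rangle\ge c(x_k^2+s_k^2y_k^2)\,dt.$$

*Lacunary case.* Otherwise, let $Y$ consist of the $k<q$ with $s_k>2s_{k+1}$, and put $y_k=\xi_k$. Speeds decrease geometrically along $Y$. So the numbers $\zeta_k=\sum_{i<k}(s_k/s_i)^{1/2}$ have sum at most $4q$ over $Y$. Discard the indices with $\zeta_k>\sqrt m$.

In both cases, also discard those with $|\xi_k(0)|+|\xi_{k+1}(0)|>m^{-1/2}$. Only $O(\sqrt m)$ indices are lost. We have
$$|Y|\ge cm,\qquad\sum_Y|y_k|\le2N,\qquad d\langle y_k\rangle\ge\tfrac12x_k^2dt.$$
For predictable $|b_k|\le1$, we also have
$$d\Big\langle\sum_Y\int b_k\,dy_k\Big\rangle\le C\sum_Yb_k^2\,d\langle y_k\rangle+Cm^{-2}|a|^2dt.\tag{A.6}$$
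In the lacunary case this follows from (A.1) and $\sum_{k\in Y,\,k\le l}r_l/s_k\le2$.

Define $f_h$ by $f_h(0)=f_h'(0)=0$ and $f_h''(y)=h/(y^2+h^2)$. Then
$$0\le\tfrac\pi2|y|-f_h(y)\le C\sqrt{h|y|}.\tag{A.7}$$

**LEMMA 4** *Start from any state with $\delta<N<K$ and $|\xi_l(0)|\ge\varepsilon$. Put $\sigma=s_lr_l|\xi_l(0)|$ and $h_k=\sigma/(ms_k^2)$. Let $Y'\subseteq Y$ contain only indices with $s_k>s_l$. Let $\rho_k\le\tau$ be stopping times up to which $|\xi_l|\ge|\xi_l(0)|/2$. Then, uniformly in these choices,*
$$\frac\sigma m\sum_{Y'}E\rho_k\le C\sum_{Y'}\Big(Ef_{h_k}(y_k(\rho_k))-f_{h_k}(y_k(0))+h_k\Big)+o(1).$$

**Proof:** Write $y=y_k$ and $h=h_k$. The expected increase of $f_h(y)$ is $\frac h2E\int d\langle y\rangle/(y^2+h^2)$.

*Paired case.* Divide time into steps of length $T=s_k^{-2}$, and put $b=r_l|\xi_l(0)|\sqrt T/4$. Over a given step, let $Q=\int d\langle y\rangle/(y^2+h^2)$. We claim that for a small constant $\eta'$, conditionally on the start of the step,
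$$P(\|x_l\|\ge b,\ Q\le\eta')\le1/5.\tag{A.8}$$

On this event, Lemma 3 gives $\|x_k\|\ge\eta h/4$, apart from probability $1/10$. The process $\operatorname{arsinh}(y/h)$ has quadratic variation $Q$ and total drift at most $Q/2$. Apart from probability $4\eta'$, it therefore moves by at most $1$, so that $y^2+h^2$ stays within a constant factor of its starting value. If neither exception occurs, then
$$\int d\langle y\rangle\ge c\Big(\|x_k\|^2+s_k^2\int y^2dt\Big)\ge cs_k^2\int(y^2+h^2)\,dt.$$
This gives $Q\ge c$, which is impossible for small $\eta'$. The claim follows.

Let $n\ge\rho_k/T$ count the steps begun before $\rho_k$. At most one is incomplete. A complete step with $\|x_l\|<b$ has $\|x_l-r_l\xi_l\|>b$. By (F2) and (A.2), the expected number of such steps is at most $CK^2/(mb^2)$. By (A.8), the expected number of complete steps with $Q>\eta'$ is thus at least
$$\tfrac45En-1-CK^2/(mb^2).$$
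Multiply by $h$ and sum over $k$. Since $h/T=\sigma/m$ and $h/b^2\le16/(m\varepsilon)$, the result follows.

*Lacunary case.* Suppose that at a given time
$$|x_l|\ge r_l|\xi_l(0)|/4\qquad\text{and}\qquad|D_k|\le s_kh.$$
The $W_k$ and $W_l$ terms in (A.1) then give $d\langle y\rangle\ge cs_k^2(y^2+h^2)dt$. So $f_h(y)$ has drift at least $c\sigma/m$. It remains to bound the time during which either condition fails.

By (F2) and (A.2), the first fails before $\rho_k$ for expected time at most $CK^2/(m\varepsilon\sigma)$.

For the second, put $b=s_kh$ and
$$b_i=b\Big(1+\frac{m(s_k/s_i)^{1/2}}{8\kappa\zeta_k}\Big),\qquad i<k.$$
Then $\sum_{i<k}|w_i|b_i/\omega_i<b/2$. If $|D_k|>b$, then by (A.1) there is a first $i<k$ with $s_i|\xi_i|>b_i$. For this $i$ we have $|D_i|\le b/2$, and so $d\langle\xi_i\rangle\ge s_i^2\xi_i^2dt/8$. By (A.3), the expected time for which this happens at a given $i$ is at most
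$$\frac{16E|\xi_i(\tau)|}{s_ib_i}\le\frac{C\zeta_k}\sigma\Big(\frac{s_k}{s_i}\Big)^{1/2}E|\xi_i(\tau)|.$$
The sum over $i$ and $k\in Y'$ is at most $CK\sqrt m/\sigma$. Summed over $k$ and multiplied by $\sigma/m$, both losses are $o(1)$. ∎

### A.4. Small Coordinates Stay Small

We select $S\subseteq Y$ with $|S|\ge cm$. From here on, constants may depend on this proportion.

* If, along a subsequence, a fixed positive fraction of $Y$ has speeds within a factor of two, let $S$ be that subset. Call this the *clustered* situation. It occurs only in the paired case.
* Otherwise, let $S$ be the slowest third of $Y$, and $S_0$ the fastest third. Call this the *separated* situation. The middle third spans unboundedly many dyadic ranges of speed, so $\min_{S_0}s_k/\max_Ss_k\to\infty$.

The *sources* are the indices in $S$, together with their partners $k+1$ in the paired case. Every source starts with $|\xi_l|\le m^{-1/2}$. We first show that their excursions rarely coincide.

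**LEMMA 5** *For fixed $\delta,K,\varepsilon$, with the sum over distinct sources,*
$$E\int_0^\tau\sum_{l\ne l'}s_ls_{l'}1\{|\xi_l|\ge\varepsilon,\ |\xi_{l'}|\ge\varepsilon\}\,dt\to0.$$
*In the clustered situation, the probability that two sources simultaneously have size at least $\varepsilon$ by time $\tau$ also tends to zero.*

**Proof:** Constants here may depend on $\varepsilon$ and $K$. Take a smooth even $\varphi\ge0$, compactly supported away from zero, that equals $1$ for $\varepsilon/2\le|u|\le2K$. Put $\varphi_t(u)=E\varphi(ue^{W(t)-t/2})$. A change of measure gives, for $i=0,1,2$,
$$|u^i\partial_u^i\varphi_t(u)|\le C|u|\,P\big(ue^{W(t)+t/2}\in\operatorname{supp}\varphi\big).$$
Let $\psi(u)$ be the $L^2(dt)$ norm of the last probability. Its integral over $t$ is bounded uniformly in $u$, and its supremum over $t$ tends to zero as $u\to0$. So $\psi$ is bounded, and $\psi(u)\to0$ as $u\to0$.

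For two speeds $s,s'$, define
$$G(u,v)=ss'\int_0^\infty\varphi_{s^2t}(u)\varphi_{s'^2t}(v)\,dt.$$
Then
$$\tfrac12\big(s^2u^2\partial_u^2+s'^2v^2\partial_v^2\big)G=-ss'\varphi(u)\varphi(v).$$
By Cauchy-Schwarz, $0\le G\le C|uv|\psi(u)\psi(v)$. In the same way, the second derivatives of $G$ are bounded on compact sets away from the axes, uniformly in the speeds.

Choose $\varepsilon'>0$ below the support of $\varphi$. A source becomes *active* when its size reaches $\varepsilon'$, and stays active until its size returns to $\varepsilon'/2$. Let $\Psi$ be the sum of $G(\xi_l,\xi_{l'})$ over distinct active sources, each pair taken with its own speeds. Initially $\Psi=0$.

By the upcrossing inequality, the expected number of activations is at most $2K/\varepsilon'$. Each raises $\Psi$ by at most $C\varepsilon'\psi(\varepsilon')$, and deactivations lower it. At most $2K/\varepsilon'$ sources are active at once. By (F2), the covariance rates of each pair differ from $\operatorname{diag}(s_l^2\xi_l^2,s_{l'}^2\xi_{l'}^2)$ by at most $C|a|^2/\sqrt m$. Itô's formula and (A.2) give, for every stopping time $\rho\le\tau$,
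$$E\Psi(\rho)+E\int_0^\rho\sum_{l\ne l'}s_ls_{l'}\varphi(\xi_l)\varphi(\xi_{l'})\,dt\le C\psi(\varepsilon')+o(1).$$
Letting $\varepsilon'\to0$ proves the first assertion.

In the clustered situation, source speeds are within a factor of four. Hence $G\ge c$ when both sizes lie in $[\varepsilon,K]$. Stopping at the first such time proves the second assertion. ∎

**LEMMA 6** *For fixed $\delta,K,\varepsilon$, the probability that some source reaches size $\varepsilon$ by time $\tau$ tends to zero.*

**Proof:** Suppose it is at least $p>0$ along a subsequence. Fix a large integer $n$, and levels $u_i=32^{-i}\varepsilon$ for $i=1,\dots,n$.

Let $\rho\le\tau$ be any stopping time by which some source has reached $\varepsilon$ with probability at least $p/2$. For $u=u_i$, consider the convex function that vanishes near zero and has second derivative $1\{u\le|\xi|\le2u\}$. Its value at $\pm\varepsilon$ is at least $u\varepsilon/2$. Apply Itô's formula to its sum over the sources, and use (F2) and (A.2). For large $m$ this gives
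$$E\int_0^\rho\sum_{\text{sources}}s_l^2u_i\,1\{u_i\le|\xi_l|\le2u_i\}\,dt\ge\gamma,\qquad\gamma=p\varepsilon/20.\tag{A.9}$$
We show that these $n$ contributions are incompatible with $N\le K$.

*Separated situation.* Let $\sigma(t)$ be the largest value of $s_l^2|\xi_l|$ among sources with $|\xi_l|\ge u_n$, or zero if there are none. The sum of these values exceeds their maximum by at most $K\sum s_ls_{l'}$, taken over distinct such sources. By (A.9) and Lemma 5,
$$E\int_0^\tau\sigma(t)\,dt\ge n\gamma-o(1).$$

Partition $[0,\tau]$ at the successive times when some $\xi_j$ has moved by $u_n/4$. The expected number of intervals is at most $1+16K^2/u_n^2$. At the start of each, choose the source maximizing $s_l^2|\xi_l|$ among those with $|\xi_l|\ge u_n/2$, if there is one. During the interval that source keeps at least half its size, and $\sigma(t)$ is at most twice the chosen value. If there is no such source, $\sigma(t)=0$ on the interval.

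Apply Lemma 4 on each interval, with $Y'=S_0$. Separation gives $\sum h_k=o(1)$. By (A.7) and Cauchy-Schwarz, we may replace the increments of $f_{h_k}(y_k)$ by those of $\frac\pi2|y_k|$, at a cost of $o(1)$ per interval. The $|y_k|$ are submartingales, so summing over intervals gives
$$E\int_0^\tau\sigma(t)\,dt\le C\sum_{S_0}E|y_k(\tau)|+o(1)\le CK+o(1).$$
For large $n$ this is a contradiction.

*Clustered situation.* Let $s$ be the largest source speed. For sources $k,k'$ put
$$y_{kk'}=\frac{x_k-x_{k'}}s,\qquad\Gamma=\frac1m\sum_{k,k'}|y_{kk'}|.$$
By (A.1), $|D_k-D_{k'}|\le CsN/m$, so $\Gamma\le CN$. For $k\ne k'$,
$$d\langle y_{kk'}\rangle\ge\tfrac1{16}(x_k^2+x_{k'}^2)\,dt\ge\tfrac1{32}s^2y_{kk'}^2dt.$$
Let $\rho$ be the earlier of $\tau$ and the first time two sources both have size at least $u_n/2$. By Lemma 5, (A.9) holds for this $\rho$.

Call a time *tight at level $u$* if at least half of the pairs satisfy $|y_{kk'}|\le Ru/m$. By (A.3), the expected amount of time before $\tau$ that is not tight is at most $CK/(s^2Ru)$. Let $\mathcal A_i$ be the set of times before $\rho$ that are tight at level $u_i$ and at which some source has size in $[u_i,2u_i]$. Choose $R$ large, depending on $K$ and $\gamma$ but not on $n$. By (A.9), $\mathcal A_i$ then has expected length at least $\gamma/(2s^2u_i)$.

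Cover $\mathcal A_i$ by successive windows, each beginning at the first available time in $\mathcal A_i$. A window ends after time $T=\theta/s^2$, or when its source $l$ has changed by half its starting size, or at $\rho$, whichever comes first. Windows of different levels have disjoint interiors, because only one source can have size at least $u_n/2$ before $\rho$. The number $n_i$ of windows at level $u_i$ satisfies
$$\gamma/(2\theta u_i)\le En_i<\infty,$$
where finiteness follows from (F3) and $E\tau<\infty$.

Condition on the start of a window at level $u$. Let $\varpi$ be the probability that it ends at $\rho$. By (F2) and (F3), it has full length and $\|x_l\|\ge s_lu\sqrt T/4$ with probability at least $9/10-\varpi-o(1)$. Put $d=\eta\theta u/(256m)$. For $k\notin\{l,k'\}$, Lemma 3 shows that $y_{kk'}$ gains quadratic variation at least $d^2$ during the window, with probability at least $3/4-\varpi$.

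A bounded continuous martingale started in $[-d,d]$ gains quadratic variation $d^2$ with probability at most $2E|y(\text{end})|/d$, as one sees by stopping at $\pm d$. So if $|y_{kk'}|\le d/8$ at the start, its absolute value has expected increase at least $\frac d2(\frac12-\varpi)$.

By tightness, half of the points $x_k/s$ lie in an interval of length $2Ru/m$. Divide it into cells of length $d/8$. Counting pairs in a common cell gives at least $cm^2/R$ pairs to which the preceding bound applies. Use a fixed number of them, of that order. All other pairs have nonnegative expected increase.

The window thus raises $\Gamma$ in conditional expectation by at least $c_1u(\frac12-\varpi)$, with $c_1>0$ independent of $n$ and of the level. At most one window per level ends at $\rho$. Therefore
$$CK\ge E\Gamma(\tau)\ge c_1\sum_iu_i\big(\tfrac12En_i-1\big)\ge c_1\Big(\frac{n\gamma}{4\theta}-\varepsilon\Big).$$
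For large $n$ this is again a contradiction. ∎

### A.5. Proof of Theorem 4

We show that a fall in $N$ requires a large coordinate. That coordinate spreads mass over the $y_k$, and Lemma 6 prevents this mass from disappearing.

*Step 1: some coordinate becomes large.* By (A.4), choose $K_1$ so that $N$ reaches $1/2$ before $K_1$ with probability at least $3/4$. Put $\tau_1=\tau(1/2,K_1)$. Let $\rho$ be the earlier of $\tau_1$ and the first time $\max|\xi_l|\ge\varepsilon$.

The martingale $Z=\sum\operatorname{sign}(\xi_k(0))\xi_k$ starts at $1$ and satisfies $Z\le N$. By (F1) and (A.2), $E(Z(\rho)-1)^2\le C\varepsilon K_1$. Fix $\varepsilon<1/2$ so small that $P(N(\rho)=1/2)\le1/4$. Then $P(\rho<\tau_1)\ge1/2$.

*Step 2: many of the $y_k$ reach size of order $1/m$.* By (A.4), choose $K_2>K_1$ so that $\tau_2=\tau(\varepsilon/4,K_2)$ ends at $K_2$ with probability at most $1/40$. Then, on an event of probability at least $1/4$, we have $\rho<\tau_1$ and the conditional probability at time $\rho$ of that upper exit is at most $1/10$.

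On this event, restart the clock at $\rho$ and choose $l$ with $A_0=|\xi_l(0)|\ge\varepsilon$. Put $T_0=\theta/(s_lr_l)$. By (F3), with probability at least $4/5$, the coordinate $\xi_l$ does not change by $A_0/2$ and $\tau_2$ does not occur by time $T_0$.

We claim that there is a constant $b>0$ such that the expected number of $k\in S$ for which $|y_k|$ reaches or exceeds $b/m$ by $\tau_2$ is at least $cm$. Let $Q>1$ be a large constant.

Suppose first that the set $Y'=\{k\in S:s_k>Qs_l\}$ contains at least half of $S$. Let $\rho_k$ be the earliest of $T_0$, $\tau_2$, the time $\xi_l$ changes by $A_0/2$, and the first time $|y_k|\ge b/m$. In Lemma 4 we have $\sigma T_0=\theta A_0$. We also have $\sum h_k\le A_0/Q$, because $r_l\le s_k$. Thus
$$\frac{\theta A_0}m\sum_{Y'}P(\rho_k=T_0)\le C\Big(b+\frac{A_0}Q\Big)+o(1).$$
Fix $Q$ large and $b$ small. The average of these probabilities is then at most $1/2$. So the average probability of reaching $b/m$ is at least $3/10$.

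Otherwise, at least half of $S$ has $s_k\le Qs_l$. This implies $r_l\le Qs_l$, and so $T=\theta/(Qs_l)^2\le T_0$. By (F2), with probability at least $4/5-o(1)$, we have $\tau_2>T$ and $\|x_l\|\ge s_lA_0\sqrt T/4$. For each such $k\ne l$, Lemma 3 then gives
$$P(\tau_2>T,\ \|x_k\|\ge d)\ge\tfrac12,\qquad d=\frac{\eta\theta\varepsilon}{4Q^2m}.$$
On this event $y_k$ gains quadratic variation at least $d^2/2$. The probability of doing so without reaching $b/m$ is at most $2b^2/(md)^2$, which is below $1/4$ for small $b$. The claim follows.

Return to the original clock. Let $\nu_k$ be the first time $|y_k|\ge b/m$, and let $H$ count the $k\in S$ with $\nu_k\le\tau_2$. We have shown that $EH\ge cm$. Since $H\le m$, there is $p_0>0$, independent of $m$, with
$$P(H\ge p_0m)\ge p_0.$$

*Step 3: the mass remains.* Put $\delta=\min(\varepsilon/4,\,p_0b/8)$. By (A.4), choose $K\ge K_2$ so that $\tau=\tau(\delta,K)\ge\tau_2$ satisfies
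$$P(N(\tau)=K)\le p_0/2.\tag{A.10}$$
Let $\tau'$ be the earlier of $\tau$ and the first time a source reaches a small fixed size $\varepsilon'$. By Lemma 6, $P(\tau'<\tau)\to0$. Put
$$Z'=\sum_{k\in S:\ \nu_k\le\tau'}\operatorname{sign}(y_k(\nu_k))\big(y_k(\tau')-y_k(\nu_k)\big).$$
Up to $\tau'$ we have $|y_k|\le4\varepsilon'$ for $k\in S$. Hence (A.6) and (A.2) give
$$EZ'^2\le C\sum_SEy_k(\tau')^2+o(1)\le C\varepsilon'K+o(1).$$

For small $\varepsilon'$ and large $m$, the events $H\ge p_0m$, $\tau'=\tau$ and $Z'\ge-p_0b/2$ therefore hold together with probability greater than $p_0/2$. When they do,
$$2N(\tau)\ge\sum_S|y_k(\tau)|\ge p_0b+Z'\ge p_0b/2.$$
Thus $N(\tau)>\delta$, which means $N(\tau)=K$. This contradicts (A.10). ∎

## Notes

1. The local time of a continuous semimartingale has a version that is right-continuous with left limits in the space variable (Revuz & Yor, 1999, Theorem VI.1.7). It vanishes outside the range of the path, and is therefore bounded. To use this at infinite time, stop when the quadratic variation plus the total variation of the drift reaches a constant, and map $[0,\infty]$ onto $[0,1]$.
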